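\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\J}{\mathcal J}
\newcommand{\MM}{\mathfrak M}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\pih}{\hat\pi}
\newcommand{\dr}{\Delta r}
\newcommand{\Dg}{\Delta_{\mathrm{gen}}}
\newcommand{\Dn}{\Delta_{\mathrm{norm}}}
\newcommand{\eo}{\varepsilon_{\mathrm{opt}}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark}. }

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Capped Midpoint Aggregation for KL-Regularized RLVR:\\
Global Value Transfer, Exact Oracle Inequalities,\\ and Minimax One-Shot Gaps}
\author{Claude}
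\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed set of verified reference rollouts is a cheap substitute for online
KL-regularized reinforcement learning with verifiable rewards (RLVR). Shu et
al.\ bound the value that Boltzmann-weighted fine-tuning loses through this
substitution. Their bound assumes a local comparison of forward and reverse KL,
multiplies the approximation error by the comparison constant, and contains a
normalizer term that vanishes only as the number of rollouts per prompt grows.
This paper removes all three limitations. Let $\Lambda$ be the reward range
divided by the temperature $\beta$. First, capping the fitted density ratio
makes their bound hold globally, with a constant at most $1+2\Lambda$. Second,
an estimator that aggregates two capped policies competes with the best member
of any finite class $\Pi$. From $M$ prompts with $N\ge1$ rollouts each, its
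regret is of order
$\beta\log|\Pi|\,[(1+\Lambda)^2/M+(1+\Lambda)e^\Lambda/(MN)]$, with no
realizability assumption and no estimate of the partition function. Third,
matching lower bounds determine the minimax regret up to universal constants,
jointly in $M$, $N$, $|\Pi|$, the temperature and the coverage of the
comparator. They hold for deterministic binary verifiers.
\end{abstract}

\section{Introduction}

Verifiable rewards make it easy to score a completion, but generating the
completions remains expensive. One-shot methods therefore sample from a
reference policy once, score the samples, and train on the stored data. Their
statistical cost is the KL-regularized value that they lose because no further
rollout is scored.

\citet{shu} analyze this cost for BOLT, which fits the stored rollouts by
maximum likelihood with prompt-normalized Boltzmann weights. Their end-to-end
theorem has three limitations. Likelihood controls forward KL, whereas value is
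measured in reverse KL, and the theorem assumes that the two are comparable.
The comparison constant multiplies the approximation error, so the bound need
not approach the value of the best policy in the class. Finally, the partition
function is estimated separately at each prompt, which leaves a term of order
$N^{-1/2}$ however many prompts are available. Rates of order $1/n$ in the total
sample size $n$ are known for offline KL-regularized bandits, but under a
realizable reward class or a tabular model \citep{zhao25,zhao26,ji}.

This paper gives a one-shot guarantee with none of these restrictions. The
starting point is that probability removed from a policy can safely be returned
to the reference policy. This yields a pointwise lower bound on the RLVR value
that involves no normalizer, and a global transfer from forward KL to value
(Section~\ref{sec:transfer}). The estimator CAMP, for \emph{capped midpoint},
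selects two candidates, averages their capped density ratios, and returns some
probability to the reference where they disagree (Section~\ref{sec:method}). It
satisfies an oracle inequality with leading constant one and a fast remainder
(Theorem~\ref{thm:main}).

The remainder cannot be improved. Theorem~\ref{thm:minimax} determines the
minimax regret in all parameters. For example, when $\Lambda\ge2$ and no
coverage is assumed, that regret is of order
\begin{equation}
\beta\min\Bigl\{\Lambda,\
\min\Bigl(\frac{\Lambda^2\log|\Pi|}{M},\Lambda\sqrt{\frac{\log|\Pi|}{M}}\Bigr)
+\log\Bigl(1+\frac{\Lambda e^\Lambda\log|\Pi|}{MN}\Bigr)\Bigr\}.
\label{eq:intro}
\end{equation}
The first summand is the cost of sampling prompts. The second is the cost of
rare completions, and it depends on the rollouts only through their total
number $MN$.

\section{Fixed-Reference RLVR and the One-Shot Certificate}
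\label{sec:prelim}

\subsection{Objective and Data}

Prompts $x$ come from an unknown distribution, and completions $y$ lie in a
countable set. The reference policy $\pref$ is known, and all policies are
absolutely continuous with respect to it. Write $w_\pi=\pi/\pref$ for the
density ratio, $\E_y$ for expectation under $\pref(\cdot\mid x)$, and
$\E=\E_x\E_y$. The unknown verifier $r(x,y)$ takes values in a known interval
$[r_{\min},r_{\max}]$ of length $\dr>0$. The objective is
\[
\J(\pi)=\E[w_\pi r]-\beta\,\E_x\KL\bigl(\pi(\cdot\mid x)\,\|\,\pref(\cdot\mid x)\bigr).
\]
Rewards will be measured in units of the temperature:
\[
\Lambda=\frac{\dr}{\beta},\qquad B=1+\Lambda,\qquad
u=\frac{r-r_{\min}}{\beta}\in[0,\Lambda],\qquad \ell=\Lambda-u,\qquad
V(\pi)=\frac{\J(\pi)-r_{\min}}{\beta}.
\]
The Boltzmann policy $\pi^*$ has ratio $w^*=e^u/Z$, where
$Z(x)=\E_ye^u\in[1,e^\Lambda]$. Let $R(\pi)=\E_x\KL(\pi\|\pi^*)$ and
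$F(\pi)=\E_x\KL(\pi^*\|\pi)$. Substituting $u=\log w^*+\log Z$ gives the
standard identity
\begin{equation}
V(\pi)=\E_x\log Z-R(\pi),\qquad\text{so}\qquad \J(\pi^*)-\J(\pi)=\beta R(\pi).
\label{eq:gibbs}
\end{equation}

The data are $M$ independent prompts $x_i$, each with $N$ conditionally
independent rollouts $y_{i,j}\sim\pref(\cdot\mid x_i)$ and their rewards. The
average over these $n=MN$ records is $\Eh$. The symbols $\lesssim$ and $\asymp$
hide universal constants only, $a\wedge b=\min\{a,b\}$, and
\[
\omega(v)=\min\{v,\sqrt v\}.
\]

\subsection{The Weighted-Likelihood Certificate}

For a class $\{\pi_\theta:\theta\in\Theta\}$, BOLT minimizes
$\hat{\mathcal L}(\theta)=-\Eh[\hat w\log\pi_\theta]$ up to an error $\eo$. Here
$\hat w$ is $e^u$ divided by its average over the rollouts of the same prompt.
Let $\mathcal L(\theta)=-\E[w^*\log\pi_\theta]$ and
$\tilde{\mathcal L}(\theta)=-\Eh[w^*\log\pi_\theta]$, all losses being finite,
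and put $\Dg=\sup_\theta|\mathcal L-\tilde{\mathcal L}|$ and
$\Dn=\sup_\theta|\tilde{\mathcal L}-\hat{\mathcal L}|$. Theorem~9 of \citet{shu}
states that if the candidates satisfy $R(\pi_\theta)\le\kappa_\rho F(\pi_\theta)$,
then the output $\hat\theta$ satisfies
\begin{equation}
\J(\pi^*)-\J(\pi_{\hat\theta})\le
\beta\kappa_\rho\Bigl(\inf_\theta F(\pi_\theta)+2\Dg+2\Dn+\eo\Bigr).
\label{eq:source}
\end{equation}
Their sufficient condition for the hypothesis requires
$\sup_y|\pi^*/\pi_\theta-1|<1$, and they show that no global constant exists for
unmodified policies. For bounded log-loss, their bound on $\Dg$ contains a term
of order $M^{-1/2}$, and their bound on $\Dn$ is proportional to
$(e^\Lambda-1)\sqrt{\log(M/\delta)/N}$ at confidence $1-\delta$. Some dependence
on $N$ is inherent in BOLT: when $N=1$, every weight equals one and the method
fits $\pref$.

\section{Capped Policies and Global Value Transfer}
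\label{sec:transfer}

Forward KL fails to control value when a policy puts too much mass on a
completion that is rare under the target. This can be repaired without knowing
the reward. Call a bounded function $g(x,y)\ge0$ a \emph{subdensity} if
$\E_yg\le1$ for all $x$. Its \emph{fallback policy} $\pi[g]$ has density ratio
$g+1-\E_yg$, so the missing probability is drawn from $\pref$. Define
\begin{equation}
f(a)=a(u-\log a)+a-1,\qquad U(g)=\E f(g),
\label{eq:f}
\end{equation}
where $0\log0=0$ and the dependence of $f$ on $u(x,y)$ is implicit. Up to a
constant, $-U(g)$ is the unnormalized KL divergence \citep{csiszar} between $g$
and $e^u$. For every policy, $U(w_\pi)=V(\pi)$. The next two results show that
$U$ remains useful after probability has been removed (proofs in
Appendix~\ref{app:transfer}).

\begin{proposition}[Fallback and Capping]
\label{prop:cap}
Every subdensity satisfies $V(\pi[g])\ge U(g)$. For every policy $\pi$ and cap
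$c\in[1,e^\Lambda]$,
\[
U(w_\pi\wedge c)\ge V(\pi)-(\Lambda-\log c)\,\E(w_\pi-c)_+ .
\]
\end{proposition}

\begin{theorem}[Global Value Transfer]
\label{thm:transfer}
Let $\kappa_\Lambda=2\Lambda/(1-e^{-2\Lambda})\le1+2\Lambda$. Every policy $\pi$
satisfies
\[
V(\pi^*)-U(w_\pi\wedge e^\Lambda)\le\min\{R(\pi),\ \kappa_\Lambda F(\pi)\}.
\]
\end{theorem}

\begin{corollary}[BOLT without the Local Condition]
\label{cor:bolt}
For any class $\Theta$, let $\pih=\pi[w_{\pi_{\hat\theta}}\wedge e^\Lambda]$ be the
capped output of BOLT. Then $\J(\pih)\ge\J(\pi_{\hat\theta})$, and
\[
\J(\pi^*)-\J(\pih)\le
\beta\kappa_\Lambda\Bigl(\inf_\theta F(\pi_\theta)+2\Dg+2\Dn+\eo\Bigr).
\]
\end{corollary}

The capped policy thus inherits \eqref{eq:source} whenever that bound applies,
and it has a guarantee when the hypothesis fails. The constant $\kappa_\Lambda$
tends to one as $\Lambda\to0$, and its linear growth is necessary
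(Proposition~\ref{prop:necessary}).

\rem The other two limitations call for a different training criterion. Take
one prompt with three equally likely completions and $u=(\Lambda,\Lambda,0)$.
Consider all mixtures of $\pi_1=(1,0,0)$ and $\pi_2=(0,\frac12,\frac12)$. The
forward-KL projection gives $\pi_2$ the weight $1-\pi^*(1)>\frac12$, so its
value $V$ is at most $3\Lambda/4$, while $V(\pi_1)=\Lambda-\log3$. Even with
infinite data and exact weights, Boltzmann-weighted likelihood loses at least
$\dr/4-\beta\log3$ against a member of its own class.

\section{CAMP as Empirical Pair Selection}
\label{sec:method}

The functional $U$ can be estimated without bias from a single rollout per
prompt. Maximizing that estimate over a class would still give a slow rate,
because two different policies can have nearly equal values. In that case their
midpoint is better than both, and the estimator is designed to collect this
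gain.

Fix a cap $c\in[1,e^\Lambda]$, put $t=\Lambda-\log c$ and $T=1+t$, and fix a
shrinkage level $s\in[1,T]$. The default is $c=e^\Lambda$ and $s=1$, which needs
no tuning. For $a,b\in[0,c]$ define, with $0/0=0$,
\begin{equation}
h(a,b)=\frac{(a-b)^2}{a+b},\quad
D(a,b)=s\Bigl[h(a,b)+\frac{(a-b)^2\,\ell}{Tc}\Bigr],\quad
m(a,b)=\frac{a+b}2-\frac{s(a-b)^2}{16\,Tc}.
\label{eq:pair}
\end{equation}
The disagreement $D$ depends on the reward through $\ell$ and is evaluated only
on stored rollouts. The shrunken midpoint $m$ does not depend on the reward.

\medskip\noindent\textbf{Algorithm 1} (CAMP). The input is a finite policy class
$\Pi$, the stored rollouts, and $(c,s)$.
\begin{enumerate}
\item For each $\pi\in\Pi$, evaluate $g_\pi=w_\pi\wedge c$ on the stored rollouts.
\item Score each pair, repetitions allowed, by
\[
\Phi(\pi,\pi')=\Eh\Bigl[\frac{f(g_\pi)+f(g_{\pi'})}2+\frac{D(g_\pi,g_{\pi'})}{48}\Bigr].
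\]
\item Find a pair $(\pi_1,\pi_2)$ such that replacing either member by any
policy of $\Pi$ raises $\Phi$ by at most $\varepsilon$. A maximizer of $\Phi$
has $\varepsilon=0$.
\item Return $\pih=\pi[m(g_{\pi_1},g_{\pi_2})]$.
\end{enumerate}

To sample from $\pih$, draw $y$ from $\frac12(\pi_1+\pi_2)$ and keep it with
probability $2m/(w_{\pi_1}+w_{\pi_2})$. If it is rejected, return a fresh draw
from $\pref$. This takes at most two generations and no verifier call. Neither
training nor sampling computes a normalizing constant.
Table~\ref{tab:compare} compares the resulting guarantee with earlier ones.

\begin{table}[ht]
\centering\small
\caption{Guarantees from reference data when $\dr=1$. Here $d$ is the logarithm
of the class size, $C$ bounds the density ratio of the comparator, $D^2_{\pi^*}$
is a coverage coefficient that depends on the reward class, and $S,A$ count
prompts and completions. The last row is a simplified form of
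Theorem~\ref{thm:minimax} for $\Lambda\ge2$.}
\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Model assumption & Benchmark & Statistical error\\
\midrule
\citet{shu} & local transfer & $\J(\pi^*)-\beta\kappa_\rho\inf F$
 & terms in $M^{-1/2}$ and $N^{-1/2}$\\
\citet{zhao26}, $N=1$ & realizable reward & $\J(\pi^*)$
 & $\tilde O(\Lambda D^2_{\pi^*}d/n)$\\
\citet{ji}, $N=1$ & tabular & $\J(\pi^*)$
 & $\tilde O(\beta\,\omega(\Lambda^2SAC/n))$\\
This paper & none & best covered $\pi\in\Pi$
 & $O(\beta\,\omega(\Lambda^2d/M+\Lambda^2Cd/n))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Finite One-Shot Oracle Theory}
\label{sec:finite}

Let $\Pi$ contain at most $K$ policies, where $K\ge2$, and let it be chosen
independently of the data. Nothing else is assumed. In particular, the density
ratios and log-losses of the candidates may be unbounded, and all candidates may
be far from $\pi^*$ (proofs in Appendices~\ref{app:curvature}
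and~\ref{app:selection}).

\begin{theorem}[End-to-End One-Shot Oracle Inequality]
\label{thm:main}
Let $M,N\ge1$, $\delta\in(0,1)$, $z=\log(4K^2/\delta)$ and $C_0=3000$. With the
default parameters, CAMP satisfies, with probability at least $1-\delta$,
\begin{equation}
\J(\pi^*)-\J(\pih)\le
\beta\min_{\pi\in\Pi}\min\{R(\pi),\kappa_\Lambda F(\pi)\}
+C_0\beta z\Bigl(\frac{B^2}{M}+\frac{Be^\Lambda}{MN}\Bigr)+2\beta\varepsilon .
\label{eq:main}
\end{equation}
With any fixed $(c,s)$, with probability at least $1-\delta$, every $\pi\in\Pi$
satisfies
\begin{equation}
\frac{\J(\pi)-\J(\pih)}\beta\le t\,\E(w_\pi-c)_+
+C_0\Bigl[\omega\Bigl(\frac{B^2z}M\Bigr)+\frac{Bz}M+(s-1)+\frac{BTcz}{sMN}\Bigr]
+2\varepsilon .
\label{eq:general}
\end{equation}
\end{theorem}

By \eqref{eq:gibbs}, $\beta\min_\Pi R$ is exactly the gap of the best policy in
the class. The first term of \eqref{eq:main} is therefore at most the
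approximation term of \eqref{eq:source} whenever the hypothesis of that bound
holds on the class. The remainder decays as $1/M$ for every fixed $N$, including
$N=1$.

\rem The gain of the ordinary midpoint is proportional to $h$. That alone pays
for the sampling noise at a cost of $B^2cz/n$. Shrinkage improves $B^2$ to $BT$.
The noisiest rollouts are those on which two candidates have large, different
ratios and the reward is low, and on those rollouts removing probability raises
the value. At the default cap this saves a factor $B$, which is needed to reach
the lower bound.

\rem The theorem extends in two directions. First, suppose every member of an
infinite class has a neighbor in $\Pi$ with $\E(\sqrt w-\sqrt{w'})^2\le\nu^2$.
Then \eqref{eq:main} holds with the infimum over that class, at an extra cost of
$4\beta B\nu$. Second, the rewards may be random in $[r_{\min},r_{\max}]$, drawn
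independently given the prompt--completion pairs, with $\J$ defined by their
mean.

\medskip
The factor $e^\Lambda$ can be replaced by the coverage of the comparator, even
when that coverage is unknown. For $C\in[1,\infty]$ put
\[
\bar C=C\wedge e^\Lambda,\qquad t_C=\Lambda-\log\bar C,\qquad T_C=1+t_C .
\]

\begin{corollary}[Adaptation to Single-Policy Coverage]
\label{cor:adaptive}
Let $z'=\log(4K^2B^2/\delta)$. A penalized version of CAMP satisfies, with
probability at least $1-\delta$, for all $C\ge1$ and all $\pi\in\Pi$ with
$w_\pi\le C$,
\[
\J(\pi)-\J(\pih)\lesssim\beta z'\Bigl(\frac{B^2}M+\frac{BT_C\bar C}{MN}\Bigr).
\]
\end{corollary}

\section{Minimax One-Shot Replacement Gaps}
\label{sec:minimax}

It remains to ask whether another method could use the same data better. A
\emph{learner} is any randomized map from the data to a policy. It knows
$\pref$, $\Pi$, $\beta$, the reward range and a coverage level
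$C\in[2,\infty]$. Let $\Pi_C=\{\pi\in\Pi:w_\pi\le C\}$ and define
\[
\MM=\sup_{\pref,\,\Pi}\ \inf_{\text{learner}}\ \sup_{\text{prompt law},\,r}\
\E_{\text{data}}\Bigl[\max_{\pi\in\Pi_C}\J(\pi)-\J(\pih)\Bigr].
\]
The outer supremum is over all prompt and completion spaces, all reference
policies, and all classes with $|\Pi|\le K$ and $\Pi_C\ne\emptyset$. Proofs for
this section are in Appendix~\ref{app:minimax}.

\begin{theorem}[Minimax One-Shot Gap]
\label{thm:minimax}
Let $M,N\ge1$, $K\ge2$, $d=\log K$ and $C\in[2,\infty]$. If $\Lambda\ge2$, then
\begin{equation}
\MM\asymp\beta\min\biggl\{\Lambda,\
\omega\Bigl(\frac{\Lambda^2d}M\Bigr)+
\min\Bigl\{\omega\Bigl(\frac{\Lambda T_C\bar Cd}{MN}\Bigr),\
\log\Bigl(1+\frac{\Lambda e^\Lambda d}{MN}\Bigr)\Bigr\}\biggr\}.
\label{eq:minimax}
\end{equation}
This rate is attained by CAMP with suitable $(c,s)$ or by returning $\pref$. If
$\Lambda\le2$, then $\MM\asymp\beta\Lambda^2\min\{1,d/M\}$. Both lower bounds
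hold with two completions and a deterministic binary verifier.
\end{theorem}

Taking $C=\infty$ gives \eqref{eq:intro}. For $\Lambda\ge2$ and a target regret
$\epsilon$ below a small constant times $\beta$, the theorem says that
\[
M\gtrsim\frac{(\dr)^2\,d}{\beta\epsilon}
\qquad\text{and}\qquad
MN\gtrsim\frac{\dr\,T_C\bar C\,d}{\epsilon}
\]
are necessary and sufficient. In this regime, more rollouts per prompt stop
improving the worst-case rate at $N\asymp T_C\bar C/\Lambda$. In every regime,
$N=1$ is optimal up to constants for a fixed total budget $MN$.

\rem There is no conflict with the support gap
$\beta\log(1/\pi^*(S_N\mid x))$ of \citet{shu}. That gap concerns policies
confined to the stored set $S_N$ of completions at a given prompt. A policy class
shares information between prompts, and \eqref{eq:minimax} gives the cost that
remains once this sharing is used.

\medskip
Two features of the upper bounds are also unavoidable: the output must be
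allowed to leave $\Pi$, and the coefficient of the forward KL must grow with
$\Lambda$.

\begin{proposition}[Limits of Selection and of Value Transfer]
\label{prop:necessary}
Fix $M,N\ge1$ and $\Lambda>0$.
\begin{enumerate}
\item[(a)] If learners must return a member of $\Pi$, the minimax regret is
$\gtrsim\dr\min\{1,\sqrt{d/M}\}$, already for $C=2$.
\item[(b)] There is a reference policy such that, with $\Pi=\{\pref\}$, every
learner has $\E_{\mathrm{data}}[\J(\pi^*)-\J(\pih)]\ge\beta(\Lambda/2-\log2)$
on some instance with $F(\pref)\le\log2$.
\end{enumerate}
\end{proposition}

Part~(a) applies to weighted likelihood over $\Pi$ with any weights. By part~(b),
a bound of the form $\beta\kappa\min_\Pi F$ plus a uniformly vanishing remainder
requires $\kappa\ge\Lambda/(2\log2)-1$.

\section{Related Work and Positioning}

\textbf{One-shot RLVR and offline KL-regularized bandits.}
The data model and the certificate improved here are those of \citet{shu}. For
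realizable reward classes, \citet{zhao25} prove a $1/n$ rate under uniform
coverage, and \citet{zhao26} prove one in terms of $D^2_{\pi^*}$. The latter
paper also gives a lower bound of order $\min\{\Lambda Cd/n,\sqrt{Cd/n}\}$ for
$\dr=1$, $2<C\le e^{\Lambda/4}$ and small target error. \citet{ji} point out that
these upper and lower bounds use different notions of coverage, and close the gap
up to logarithms for tabular problems. Theorem~\ref{thm:minimax} with $N=1$
attains the order of that lower bound for every finite class and without
realizability. It also covers $C>e^{\Lambda/4}$, where the rate changes form as
$C$ approaches $e^\Lambda$, and every $N$. The bounds of \citet{zhao26} allow
sub-Gaussian noise and can be smaller on instances with small $D^2_{\pi^*}$.
In the online setting, \citet{hong} allow misspecification and pay for the
sup-norm error of the reward class. \citet{girard} obtain fast best-in-class
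rates for unregularized bandits under a margin-type condition.

\textbf{Aggregation.}
That mixtures attain fast rates where selection cannot is classical in
supervised learning \citep{audibert,juditsky}. Two-point and midpoint aggregates
are studied in \citep{gaiffas,mendelson,kanade}. The score $\Phi$ is a two-atom
analogue of $Q$-aggregation \citep{dai,lecue}, and abstaining where two good
predictors disagree is an idea of \citet{bousquet}. The usual Lipschitz and
strong-convexity hypotheses do not give the present rates: $f'$ is unbounded at
zero, and the rollouts of one prompt are dependent. The new steps are the
shrunken midpoint and the separate variance bounds for prompts and rollouts in
Lemma~\ref{lem:variance}.

\textbf{Clipping, divergence comparison and lower bounds.}
Clipped importance weights are standard in off-policy learning
\citep{swaminathan}, as are regularized objectives over density ratios
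\citep{zhan}. Truncated rejection sampling is analyzed by \citet{block}.
Theorem~\ref{thm:transfer} adapts the pointwise comparison of $f$-divergences
under a bounded likelihood ratio \citep{sason} so that it also pays for the
removed mass. The lower bounds use Assouad's method on two-action problems, as
in \citep{zhao26}. The $\log\cosh$ inequality that handles both the fast and the
slow regime appears in \citet{liu}. Hiding random rewards in a large context set
follows \citet{wang}.

\section{Discussion and Scope}

The results concern bounded sequence-level rewards and rollouts from a known
reference policy. They are worst-case statements over classes of a given size,
so a structured or realizable class can admit a smaller regret. The constants
have not been optimized, and no experiments are reported.

Corollary~\ref{cor:bolt} changes only the sampler of a trained BOLT model. CAMP
changes the training criterion. Exhaustive search takes $O(K^2MN)$ operations
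once log-probabilities are stored. This is practical for checkpoints trained on
separate prompts, but no efficient algorithm is claimed for a general neural
class. The lower bounds apply to one-shot data and do not limit methods that
refresh the sampler.

\appendix

\section{Value-Transfer Proofs}
\label{app:transfer}

The function $f$ is concave with $f'(a)=u-\log a$. The proofs repeatedly use its
tangent inequality
\begin{equation}
f(a)-f(b)\le(a-b)(u-\log b),\qquad a\ge0,\ b>0.
\label{eq:tangent}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
Fix $x$ and let $\alpha=1-\E_yg$. If $\alpha>0$, then \eqref{eq:tangent} gives
\[
\E_y[f(g)-f(g+\alpha)]\le-\alpha\bigl(\E_yu-\E_y\log(g+\alpha)\bigr)\le0,
\]
because $u\ge0$ and $\E_y\log(g+\alpha)\le\log\E_y(g+\alpha)=0$. If $\alpha=0$,
the left side is zero. Averaging over $x$ proves the first claim. For the
second, \eqref{eq:tangent} gives
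$f(w_\pi)-f(w_\pi\wedge c)\le(w_\pi-c)_+(\Lambda-\log c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The bound by $R(\pi)$ follows from Proposition~\ref{prop:cap} with $c=e^\Lambda$
and \eqref{eq:gibbs}. For the other bound, fix $x$ and put
$g=w_\pi\wedge e^\Lambda$, $\zeta=w_\pi/w^*$ and $S=e^\Lambda/w^*=Ze^{\ell}$. Then
$1\le Z\le S\le e^{2\Lambda}$ and $g/w^*=\zeta\wedge S$. With
$\varphi(v)=v\log v-v+1$, substituting $u=\log w^*+\log Z$ gives
$f(g)=-w^*\varphi(g/w^*)+w^*-1+g\log Z$. Since
$1-\E_yg=\E_y[w^*(\zeta-S)_+]$,
\[
\log Z-\E_yf(g)
=\E_y\Bigl[w^*\bigl\{\varphi(\zeta\wedge S)+(\zeta-S)_+\log Z\bigr\}\Bigr]
\le\E_y\Bigl[w^*\int_1^\zeta\log(v\wedge S)\,dv\Bigr].
\]
The function $L\mapsto L/(1-e^{-L})$ is increasing. Hence for $v\ge1$,
\[
\log(v\wedge S)\le\kappa_\Lambda\Bigl(1-\frac1{v\wedge S}\Bigr)
\le\kappa_\Lambda\Bigl(1-\frac1v\Bigr).
\]
For $v<1$ we have $-\log v\le1/v-1\le\kappa_\Lambda(1/v-1)$. Whether $\zeta\ge1$
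or $\zeta<1$, the integral is therefore at most
$\kappa_\Lambda(\zeta-1-\log\zeta)$. Finally,
$\E_y[w^*(\zeta-1-\log\zeta)]=\KL(\pi^*\|\pi)$. Average over $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bolt}]
The first claim is Proposition~\ref{prop:cap} with $c=e^\Lambda$. As in
\citep{shu}, $\mathcal L(\theta)-F(\pi_\theta)$ does not depend on $\theta$, and
$|\mathcal L-\hat{\mathcal L}|\le\Dg+\Dn$. Thus
$F(\pi_{\hat\theta})\le\inf_\theta F(\pi_\theta)+2\Dg+2\Dn+\eo$. Apply
Theorem~\ref{thm:transfer} and Proposition~\ref{prop:cap}.
\end{proof}

\section{Midpoint Curvature and Variance}
\label{app:curvature}

The disagreement $D$ serves two purposes. It bounds the gain of the shrunken
midpoint from below, and it bounds the noise in a comparison from above.
Throughout this appendix, $a,b\in[0,c]$, $\mu=(a+b)/2$ and $\Delta=f(a)-f(b)$.
The pointwise claims are trivial when $a=b$, so their proofs assume $a\ne b$.
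Note that $(a-b)^2=2\mu h$, that $h\le|a-b|\le\min\{c,2\mu\}$, and that
$1\le s\le T\le B$.

\begin{lemma}[Midpoint Gain]
\label{lem:gain}
We have $\mu/2\le m\le\mu$, and
\[
f(\mu)\ge\frac{f(a)+f(b)}2+\frac h4,\qquad
f(m)\ge\frac{f(a)+f(b)}2+\frac D{16}-\frac{3(s-1)}{16}\,h .
\]
\end{lemma}

\begin{proof}
The first claim holds because $0\le\mu-m\le|a-b|/16\le\mu/8$. With
$v=(a-b)/(a+b)$,
\[
f(\mu)-\frac{f(a)+f(b)}2=\frac\mu2\bigl[(1+v)\log(1+v)+(1-v)\log(1-v)\bigr]
\ge\frac{\mu v^2}2=\frac h4 .
\]
Next, $u-\log m\le t-\ell+\log(2c/\mu)$. Since $p=\mu/c\in(0,1]$ satisfies
$p\log(2/p)\le1$,
\[
\frac{(a-b)^2}c\Bigl(t+\log\frac{2c}\mu\Bigr)=2hp\Bigl(t+\log\frac2p\Bigr)\le2Th .
\]
Hence \eqref{eq:tangent} gives
\[
f(\mu)-f(m)\le(\mu-m)(u-\log m)\le\frac{sh}8-\frac{s(a-b)^2\ell}{16\,Tc}
=\frac{3sh}{16}-\frac D{16}.
\]
Combine the two bounds and use $\frac14-\frac{3s}{16}\ge-\frac{3(s-1)}{16}$.
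\end{proof}

\begin{lemma}[Rollout and Prompt Variance]
\label{lem:variance}
Pointwise, $\Delta^2\le3BTc\,D/s$ and $\max\{|\Delta|,D\}\le3Bc$. If $a$ and $b$
are the values of two subdensities bounded by $c$, then at every prompt
\[
(\E_y|\Delta|)^2\le5B^2\,\E_yh,\qquad \E_yh\le2,\qquad
\max\{\E_y|\Delta|,\E_yD\}\le4B .
\]
\end{lemma}

\begin{proof}
Assume $a>b$. Integrating $f'$ gives $\Delta=(a-b)(u-\xi)$, where $\xi$ is the
average of the logarithm over $[b,a]$. Jensen's inequality gives
$\xi\le\log\mu$. Also $\xi$ is at least the average over $[0,a]$, which is
$\log a-1$. Thus $\log\mu-1\le\xi\le\log\mu$. We also use
\begin{equation}
p\,(\gamma+\log(1/p))^2\le\gamma^2\sup_{L\ge0}e^{-L}(1+L)^2=\frac4e\gamma^2\le\frac32\gamma^2,
\qquad 0<p\le1,\ \gamma\ge1 .
\label{eq:elementary}
\end{equation}

Write $u-\xi=(\Lambda-\xi)-\ell$. This is a difference of two nonnegative
numbers, and $\Lambda-\xi\le T+\log(c/\mu)$. By \eqref{eq:elementary} with
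$p=\mu/c$,
\[
\Delta^2\le2\mu h\,(T+\log(c/\mu))^2+(a-b)^2\ell^2
\le3cT^2h+\Lambda(a-b)^2\ell\le3BTc\,D/s .
\]
Moreover $D\le TD/s\le(T+\Lambda)|a-b|\le2B|a-b|$. It follows that $D\le2Bc$
and $\Delta^2\le6B^2c^2$. For subdensities, $\E_y|a-b|\le2$, which gives
$\E_yD\le4B$ and $\E_yh\le2$.

For the remaining bound, if $\mu\ge1$, then $\xi\in[-1,\Lambda]$ and
$|u-\xi|\le B$. If $\mu<1$, then $0\le u-\xi\le B+\log(1/\mu)$, and
\eqref{eq:elementary} gives $\mu(u-\xi)^2\le\frac32B^2$. In both cases
$\Delta^2=2\mu h(u-\xi)^2\le B^2h\,(2\mu+3)$. Since $\E_y\mu\le1$, the
Cauchy--Schwarz inequality gives $(\E_y|\Delta|)^2\le5B^2\E_yh\le10B^2$.
\end{proof}

\section{Concentration and Pair Selection}
\label{app:selection}

The first lemma is Bernstein's inequality arranged for grouped data, so that the
pointwise range is divided by $MN$. The second is a deterministic statement
about the selected pair.

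\begin{lemma}[Grouped Bernstein Inequality]
\label{lem:bernstein}
Suppose $|X(x,y)|\le b_2$ and $\E_y|X|\le b_1$ everywhere. Put
$\bar b=2b_1+b_2/N$ and $v=\E_x(\E_yX)^2+\E X^2/N$. For $z>0$, with probability
at least $1-2e^{-z}$,
\[
|\Eh X-\E X|\le\sqrt{8vz/M}+\bar bz/M .
\]
\end{lemma}

\begin{proof}
Let $0<\lambda\le1/\bar b$ and $q(x)=\E_yX^2/N\le b_1b_2/N$. Recall that
$e^p\le1+p+p^2$ for $p\le1$. Apply this to $\lambda X/N$. Given $x$, the average
of $X$ over $N$ rollouts then has moment generating function at most
$\exp(\lambda\E_yX+\lambda^2q)$ at $\lambda$. Both terms in this exponent are at
most $\lambda b_1\le\frac12$. The same inequality therefore bounds the
expectation over $x$ by
\[
1+\lambda\E X+\lambda^2\E_xq+2\lambda^2\E_x(\E_yX)^2+2\E_x(\lambda^2q)^2
\le\exp(\lambda\E X+2\lambda^2v).
\]
The groups are independent, so Markov's inequality gives
$\Eh X-\E X\le2\lambda v+z/(\lambda M)$ with probability at least $1-e^{-z}$.
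Take $1/\lambda=\bar b+\sqrt{2vM/z}$, and repeat the argument for $-X$.
\end{proof}

\begin{lemma}[Pair Selection]
\label{lem:selection}
Let $g_0,g_1,g_2$ be subdensities and $\Delta_{jk}=f(g_j)-f(g_k)$. Suppose that
bounded functions $D_{jk}=D_{kj}\ge0$ and numbers $\eta_{jk}=\eta_{kj}\ge0$ satisfy
\begin{equation}
|\Eh\Delta_{jk}-\E\Delta_{jk}|\le\frac{\E D_{jk}}{48}+\eta_{jk},\qquad
|\Eh D_{jk}-\E D_{jk}|\le\frac{\E D_{jk}}2+\eta_{jk}.
\label{eq:event}
\end{equation}
Given penalties $p_j$, put $\hat U_j=\Eh f(g_j)$ and
$\Phi_{jk}=\frac12(\hat U_j-p_j+\hat U_k-p_k)+\frac1{48}\Eh D_{jk}$. If
$\Phi_{12}\ge\max\{\Phi_{01},\Phi_{02}\}-\varepsilon$, then
\[
U(g_0)\le\frac{U(g_1)+U(g_2)}2+\frac{\E D_{12}}{16}
+\eta_{01}+\eta_{02}+\eta_{12}+p_0-\frac{p_1+p_2}2+2\varepsilon .
\]
\end{lemma}

\begin{proof}
The inequality $2\Phi_{12}\ge\Phi_{01}+\Phi_{02}-2\varepsilon$ rearranges to
\[
\frac{\Eh\Delta_{01}+\Eh\Delta_{02}}2\le
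\frac{\Eh D_{12}}{24}-\frac{\Eh D_{01}+\Eh D_{02}}{48}
+p_0-\frac{p_1+p_2}2+2\varepsilon .
\]
By \eqref{eq:event}, the left side is at least
\[
U(g_0)-\frac{U(g_1)+U(g_2)}2-\frac{\E D_{01}+\E D_{02}}{96}-\frac{\eta_{01}+\eta_{02}}2,
\]
and the first two terms on the right sum to at most
\[
\frac{\E D_{12}}{16}-\frac{\E D_{01}+\E D_{02}}{96}
+\frac{\eta_{12}}{24}+\frac{\eta_{01}+\eta_{02}}{48}.
\]
The terms in $\E D_{01}+\E D_{02}$ cancel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $A_1=B^2z/M$ and $A_2=BTcz/(sMN)$, and fix a pair of capped candidates. By
Lemma~\ref{lem:variance}, both $\Delta$ and $D$ satisfy the hypotheses of
Lemma~\ref{lem:bernstein} with $b_1=4B$ and $b_2=3Bc$. Since $s\le T$, the range
term $\rho=\bar bz/M$ is at most $8Bz/M+3A_2$.

For $X=D\ge0$ we have $v\le\bar b\,\E D$. For $X=\Delta$,
Lemma~\ref{lem:variance} gives $v\le5B^2\E h+3BTc\,\E D/(sN)$. Hence, with
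probability at least $1-4e^{-z}$,
\[
|\Eh D-\E D|\le\sqrt{8\rho\,\E D}+\rho\le\tfrac12\E D+5\rho,\qquad
|\Eh\Delta-\E\Delta|\le\sqrt{40A_1\E h}+\sqrt{24A_2\E D}+\rho .
\]
Now use $\E h\le\min\{2,\E D\}$ and $\sqrt{pq}\le p/96+24q$. The two square roots
in the second bound are at most $\E D/96+960\,\omega(A_1)$ and $\E D/96+576A_2$,
respectively. So \eqref{eq:event} holds for this pair with
\begin{equation}
\eta=960\,\omega(A_1)+40Bz/M+600A_2 .
\label{eq:eta}
\end{equation}
By a union bound, it holds for all pairs with probability at least $1-\delta$.

On this event, apply Lemma~\ref{lem:selection} with zero penalties to the
selected pair and to $g_0=g_\pi$, for any $\pi\in\Pi$. By Lemma~\ref{lem:gain},
$m=m(g_{\pi_1},g_{\pi_2})$ is a subdensity. That lemma, $\E h\le2$ and
Proposition~\ref{prop:cap} give
\begin{equation}
V(\pih)\ge U(m)\ge U(g_\pi)-3\eta-\tfrac38(s-1)-2\varepsilon .
\label{eq:core}
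\end{equation}
The capping bound of Proposition~\ref{prop:cap} now gives \eqref{eq:general}.
With the default parameters, $s=T=1$ and
$3\eta\le3000z\,(B^2/M+Be^\Lambda/(MN))$, so Theorem~\ref{thm:transfer} gives
\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of the two extensions in Section~\ref{sec:finite}]
Capping does not increase $|\sqrt w-\sqrt{w'}|$, and
$h(a,b)\le2(\sqrt a-\sqrt b)^2$. By Lemma~\ref{lem:variance}, capped neighbors
therefore satisfy $|U(g)-U(g')|\le\sqrt{10}\,B\nu$. Insert this in
\eqref{eq:core} before applying Theorem~\ref{thm:transfer}. For random rewards,
let $\E_y$ include the reward draw. The proofs of Lemmas~\ref{lem:gain}--\ref{lem:selection}
are unchanged. Since $f$ is affine in $u$, the functional $U$ depends only on the
mean reward, to which Section~\ref{sec:transfer} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
Use the candidates $w_\pi\wedge e^{\Lambda-i}$ for $\pi\in\Pi$ and
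$i=0,\dots,\lfloor\Lambda\rfloor$. There are at most $KB$ of them. Give a
candidate of level $i$ the cost $\alpha=B(1+i)e^{\Lambda-i}z'/(MN)$ and the
penalty $p=2400\alpha$. For each pair, define $D$ and $m$ with $s=1$ and the
larger of the two caps. Maximize the penalized score of
Lemma~\ref{lem:selection} and return $\pi[m]$.

By \eqref{eq:eta}, with probability at least $1-\delta$ every pair satisfies
\eqref{eq:event} with $\eta_{jk}=1000B^2z'/M+600(\alpha_j+\alpha_k)$. In
Lemma~\ref{lem:selection} the penalties cancel the terms in $\alpha_1$ and
$\alpha_2$. As in \eqref{eq:core}, every candidate $g_0$ then satisfies
\[
U(g_0)-V(\pih)\le3000B^2z'/M+3600\,\alpha_0 .
\]
Given $\pi$ with $w_\pi\le C$, take its level $i=\lfloor t_C\rfloor$. Either
$i=0$ or the cap is at least $C$, so $U(g_0)\ge V(\pi)$ by
Proposition~\ref{prop:cap}. Also $\alpha_0\le eBT_C\bar Cz'/(MN)$.
\end{proof}

\section{Minimax Proofs}
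\label{app:minimax}

Regrets in this appendix are measured in $V$, that is, in units of $\beta$. Put
\[
P=\omega\Bigl(\frac{\Lambda^2d}M\Bigr),\qquad G=\frac{\Lambda e^\Lambda d}{MN},\qquad
A=\frac{\Lambda T_C\bar Cd}{MN}=T_Ce^{-t_C}G .
\]

\subsection{Upper Bounds}

The reference policy has regret at most
$\E_x[\log\E_ye^u-\E_yu]\le\min\{\Lambda,\Lambda^2/8\}$, by Hoeffding's lemma.
This proves both upper bounds when $d>M$. Assume from now on that $d\le M$.

\paragraph{The case $\Lambda\ge2$.}
With fixed $(c,s)$ and $\varepsilon=0$, CAMP does not depend on $\delta$, and the
right side of \eqref{eq:general} is increasing and concave in $z$. Integrating
over $\delta$ bounds the expected regret by the same expression at
$z=\log(4K^2)+1\le6d$. Since $B\asymp\Lambda$ and $\Lambda d/M\le P$, the
expected regret is at most a constant times
\begin{equation}
t\cdot\mathbf 1\{c<\bar C\}+P+(s-1)+\frac{Te^{-t}G}{s}.
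\label{eq:expected}
\end{equation}
Here we used $\E(w_\pi-c)_+\le1$, and the fact that the capping term vanishes on
$\Pi_C$ when $c\ge\bar C$.

If $\log(1+G)\le\Lambda$, take $t=\log(1+G)$ and $s=1$. Then
$Te^{-t}G=(1+t)G/(1+G)\le2t$, so \eqref{eq:expected} is at most $P+3\log(1+G)$.
If $\log(1+G)>\Lambda$, the reference policy attains that bound.

If $A\le T_C^2$, take $c=\bar C$ and $s=\max\{1,\sqrt A\}\le T_C$. Then
\eqref{eq:expected} is at most $P+2\omega(A)$. If $A>T_C^2$, then
$\log(1+G)\le t_C+\log(1+A)\le2\sqrt A=2\omega(A)$, so the previous choice already
gives regret $\lesssim P+\omega(A)$. Using whichever choice has the smallest
bound, including $\pref$, proves the upper bound in \eqref{eq:minimax}.

\paragraph{The case $\Lambda\le2$.}
Here the ratios are clipped on both sides. For each $\pi\in\Pi$ and $x$, let
$g=\min\{\max\{w_\pi,\alpha\},\alpha e^\Lambda\}$, where $\alpha=\alpha(x)$ is the
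smallest number in $[e^{-\Lambda},1]$ with $\E_yg=1$. It exists by continuity,
since $g\le1$ at the left endpoint and $g\ge1$ at the right. Where $w_\pi>g$ we
have $u-\log g\le-\log\alpha$, and where $w_\pi<g$ we have
$u-\log g\ge-\log\alpha$. By \eqref{eq:tangent},
$\E_y[f(w_\pi)-f(g)]\le-\log\alpha\cdot\E_y(w_\pi-g)=0$. Thus $U(g)\ge V(\pi)$.

The clipped ratios lie in $[e^{-\Lambda},e^\Lambda]$, where $|f'|\le2\Lambda$.
Any two of them therefore satisfy $h\lesssim\Lambda^2$,
$|\Delta|\lesssim\Lambda^2$ and $\Delta^2\lesssim\Lambda^2h$. Apply
Lemma~\ref{lem:bernstein} to $\Delta$ and $h$, with $\bar b\lesssim\Lambda^2$ and
$v\lesssim\Lambda^2\E h$. With probability at least $1-\delta$, all pairs satisfy
\eqref{eq:event} with $D=h$ and $\eta\lesssim\Lambda^2\log(4K^2/\delta)/M$.
Maximize the corresponding score and return the ordinary midpoint. By
Lemma~\ref{lem:selection} and the bound on $f(\mu)$ in Lemma~\ref{lem:gain}, the
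regret is at most $3\eta$. Integrating over $\delta$ gives expected regret
$\lesssim\Lambda^2d/M$. \qed

\subsection{Lower Bounds}

One family of instances gives every term. Its parameter $q$ is the reference
probability of the rarer completion.

\begin{lemma}[Two-Completion Lower Bound]
\label{lem:lower}
Let $1/(1+e^\Lambda)<q\le\frac12$ and $1/q\le C$. Put
$\tau=\Lambda-\log\frac{1-q}q\in(0,\Lambda]$. Then
\[
\frac\MM\beta\gtrsim
\omega\Bigl(\min\Bigl\{\tau^2,\ \frac{\Lambda\tau d}{M\min\{1,Nq\}}\Bigr\}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor\log_2K\rfloor\ge d/2$, $p=\tau/(2\Lambda)\le\frac12$, and define
$a>0$ by
\[
a^2=\min\Bigl\{\frac{\tau^2}{16},\ \frac{\Lambda\tau k}{128M\min\{1,Nq\}}\Bigr\}.
\]
Prompts are uniform on $k$ blocks of $L$ prompts each. The completions are $0$
and $1$, with $\pref(1\mid x)=q$. For $\sigma\in\{\pm1\}^k$, let $\pi_\sigma$ have
odds $\pi_\sigma(1\mid x)/\pi_\sigma(0\mid x)=e^{\sigma_ja}$ on block $j$. These
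policies form $\Pi$, and their ratios are at most $1/q\le C$.

\emph{The prior.} Draw $\sigma$ uniformly. Then draw the values
$u(x,y)\in\{0,\Lambda\}$ independently, with
\[
\Pr(u(x,0)=\Lambda)=p,\qquad \Pr(u(x,1)=0)=p-\sigma_ja/\Lambda
\quad\text{on block }j.
\]
The second probability lies in $[p/2,3p/2]$. The values are drawn once, so each
draw is a deterministic binary verifier. It suffices to bound the regret
averaged over this prior.

\emph{Reduction to mean rewards.} Let $\bar V_\sigma$ be the value computed with
the mean of $u$ given $\sigma$. On block $j$, the mean reward of completion $1$
exceeds that of completion $0$ by $\Lambda-\tau+\sigma_ja=\log\frac{1-q}q+\sigma_ja$.
So $\pi_\sigma$ is the Boltzmann policy for the mean reward, and
$\bar V_\sigma(\pi_\sigma)-\bar V_\sigma(\pi)=\E_x\KL(\pi\|\pi_\sigma)$. Given
$\sigma$, the mean of $V(\pi_\sigma)$ is $\bar V_\sigma(\pi_\sigma)$. Given
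$\sigma$, the data and the learner's randomness, the rewards at unseen prompts
keep their prior law. The seen prompts have mass at most $M/(kL)$. Hence the
average regret is at least the average of
\begin{equation}
\bar V_\sigma(\pi_\sigma)-\bar V_\sigma(\pih)-\frac{\Lambda M}{kL}.
\label{eq:bayes}
\end{equation}

\emph{Information.} Compare two sign vectors that differ only at $j$. The
sampled prompts and completions have the same law under both. Given them, only
the rewards at distinct observed pairs $(x,1)$ in block $j$ differ in law, and
the expected number of such pairs is at most $(M/k)\min\{1,Nq\}$. Bounding KL by
$\chi^2$, each pair contributes at most
$(2a/\Lambda)^2/(p/8)=64a^2/(\Lambda\tau)$. The two data laws are thus within KL
divergence $\frac12$, and within total variation $\frac12$ by Pinsker's
inequality.

\emph{Separation.} Let $Q_\pm$ be the distributions on $\{0,1\}$ with odds
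$e^{\pm a}$. By Jensen's inequality, every distribution $Q$ satisfies
\[
\KL(Q\|Q_+)+\KL(Q\|Q_-)\ge-2\log\sum_y\sqrt{Q_+(y)Q_-(y)}=2\log\cosh(a/2).
\]
So for any output, the losses on block $j$ under the two signs are nonnegative
and sum to at least $2\log\cosh(a/2)$. Integrate against the minimum of the two
data laws, which has mass at least $\frac12$. The two expected losses sum to at
least $\log\cosh(a/2)$. Averaging over $j$ and the other signs, and letting
$L\to\infty$ in \eqref{eq:bayes}, gives
$\MM/\beta\ge\frac12\log\cosh(a/2)\gtrsim\omega(a^2)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
Take $q=\frac12$, so that $\tau=\Lambda$. The lemma gives
$\MM/\beta\gtrsim\omega(\Lambda^2\min\{1,d/M\})$. For $\Lambda\le2$ this is the
claim, and for $\Lambda\ge2$ it equals $\min\{\Lambda,P\}$.

Now let $\Lambda\ge2$ and $t_0=\max\{1,t_C\}\le\Lambda-\log2$. For
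$t\in[t_0,\Lambda-\log2]$, take $q=e^{t-\Lambda}$. Then $1/q\le C$ and
$\tau\ge t$, so
\[
\MM/\beta\gtrsim\omega\bigl(\min\{t^2,\ te^{-t}G\}\bigr).
\]
If $G\le t_0e^{t_0}$, choose $t=t_0$. The minimum is $t_0e^{-t_0}G\ge A/e$, which
gives $\MM/\beta\gtrsim\omega(A)$. Otherwise let $t_1>t_0$ solve $t_1e^{t_1}=G$,
and choose $t=\min\{t_1,\Lambda-\log2\}\ge1$. The minimum is then $t^2$, and
$\omega(t^2)=t$. Since $\log(1+G)\le2t_1$, we have
$t\ge\frac12\min\{\Lambda,\log(1+G)\}$. In both cases
$\MM/\beta\gtrsim\min\{\Lambda,\omega(A),\log(1+G)\}$. Averaging this bound with
the bound $\min\{\Lambda,P\}$ proves \eqref{eq:minimax}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
(a) Use the prior of Lemma~\ref{lem:lower} with $q=\frac12$, but let
$\pi_\sigma(1\mid x)=\frac12+\frac14\sigma_j$ on block $j$. All these policies
have ratios below $2$ and the same KL penalty. Under $\bar V_\sigma$, a wrong sign
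therefore costs $a/2$ on its block. The reduction \eqref{eq:bayes} and the
information bound are unchanged, and any learner chooses each sign wrongly with
probability at least $\frac14$. Letting $L\to\infty$, the regret is at least
$a/8\gtrsim\Lambda\min\{1,\sqrt{d/M}\}$.

(b) Take $L$ equally likely prompts, two completions and a uniform reference.
Independently at each prompt, give $u=\Lambda$ to a uniformly chosen completion
and $u=0$ to the other. Every such verifier has $F(\pref)\le\log2$ and
$V(\pi^*)=\log\frac{1+e^\Lambda}2>\Lambda-\log2$. At an unseen prompt, the
learner's value has conditional mean at most $\Lambda/2$. So $V(\pih)$ has mean at
most $\Lambda/2+\Lambda M/L$, and the claim follows for large $L$.
\end{proof}

\end{document}
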